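\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\risk}{\mathcal R}
\newcommand{\abi}{\textsf{ABI}}
\newcommand{\cpm}{\textsf{CPM}}
\newcommand{\msw}{\textsf{MSW}}

\title{Exactly Calibrated Likelihood-Free Inference on a Fixed Budget:\\
A Characterization of ABC and the Near-Optimality of Posterior Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Wong (2025) proposed running approximate Bayesian computation (ABC) with a distance between posteriors. We show that, up to constants and explicit remainders, no exactly calibrated method with a fixed budget can improve on this idea. Consider an atomless prior and any algorithm that makes $N$ adaptive simulator calls and returns $m$ parameter draws. Call it calibrated if, for every simulator, its draws are exchangeable with the true parameter. We prove that every calibrated algorithm has the output law of a symmetric ABC scheme with acceptance rate $m/(N+m)$. We then construct a calibrated form of posterior matching that uses $4(N+m)+1$ simulations, apart from training. For every simulator, and for priors with a finite mean, its marginally-augmented sliced $1$-Wasserstein risk is at most $19$ times that of any such algorithm, plus a multiple of the average error of the learned quantiles and a term exponentially small in $m$. We also treat approximate calibration in dominated models. For bounded parameters and algorithms that never simulate twice at one value, we bound the optimal cost from both sides by a conditional rate--distortion function of the posterior. When repetition is allowed, we prove a square-root lower bound whose exponent cannot be improved.
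\end{abstract}

\noindent{\bf Keywords:} approximate Bayesian computation; likelihood-free inference; simulation-based calibration; posterior matching; instance optimality; sliced Wasserstein distance

\section{Introduction}
Many scientific models can be simulated although their likelihoods cannot be evaluated. Approximate Bayesian computation (ABC) handles such models by keeping the parameters whose simulated data resemble the observations. It is simple but expensive, and neural methods that estimate the posterior directly have largely been developed to reduce its cost \citep{pm16,gnm19}.

ABC retains one advantage. Suitably randomized, it is calibrated whatever the simulator and however poor the summary statistic \citep{fp12}. A bad summary makes the inference less informative without making it misleading. Neural approximations have no such guarantee and can be overconfident \citep{her22}. This motivates hybrid methods, in which a network decides which simulations to keep.

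Adaptive Bayesian Inference (\abi) of \citet{lw25} is such a hybrid. Its authors ask which summary and which discrepancy ABC should use. They propose the posterior itself as the summary, compare posteriors by a sliced Wasserstein distance learned through quantile regression, and refine the proposal sequentially. Their convergence theorem concerns the limit of vanishing tolerance, so it does not compare posterior matching with other methods at a given cost.

Two questions remain. Can a method other than ABC offer the same guarantee? Among all methods that offer it, is posterior matching the most accurate? For exact calibration on a fixed budget, the answer to the first is no. The answer to the second is yes, up to constants and explicit remainders, and for each simulator separately.

\paragraph{Contributions}
First, we characterize the fixed-budget algorithms that are calibrated for every simulator, under an atomless prior (Theorem~\ref{thm:char}). Such an algorithm may know the prior, train networks, adapt its proposals, and return parameters at which it never simulated. Its output nevertheless has the law of a symmetric ABC scheme, with an acceptance rate determined by the budget.

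Second, we introduce Calibrated Posterior Matching (\cpm), which replaces the ball around the observed data by a cluster containing it. \cpm\ is calibrated for any learned distance. With about four times the budget, its risk is within a constant factor of that of every calibrated algorithm, up to the average learning error and an exponentially small remainder (Theorem~\ref{thm:opt}).

Third, we determine what a small calibration error can buy in dominated models. For bounded parameters and algorithms that never repeat a parameter value, the cost is governed by a conditional rate--distortion function (Theorem~\ref{thm:rd}). With repetition, the cost is still at least of the order of the square root of the cost of posterior matching run at the true parameter (Theorem~\ref{thm:rep}).

\paragraph{Notation}
The parameter space $\Omega\subseteq\R^d$ is Borel, and the data space $\X$ is standard Borel. \emph{Throughout, the prior $\pi$ is fixed and has no atoms.} A \emph{simulator} is a Markov kernel $P=(P_\theta)$ from $\Omega$ to $\X$. It is \emph{dominated} if all $P_\theta$ have densities with respect to one $\sigma$-finite measure. We write $P_X$ for the prior predictive law and $\pi_x$ for the posterior given $x$. The true parameter and observed data are $\theta_0\sim\pi$ and $X_0\sim P_{\theta_0}$. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

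\subsection{Likelihood-Free Algorithms and Calibration}
An \emph{algorithm with budget $N$ and $m$ draws} receives $X_0$ and makes $N$ queries. Each query is a point $t\in\Omega$, answered by a fresh draw from $P_t$. The algorithm then returns $\theta_1,\dots,\theta_m\in\Omega$. Queries and outputs are measurable functions of $X_0$, the earlier answers, and an independent random seed. The algorithm may use any fixed side information, including the prior, pretrained networks, and a guess of the simulator that happens to be correct.

\begin{defn}[Calibration]
An algorithm is \emph{calibrated} if $(\theta_0,\dots,\theta_m)$ is exchangeable for every simulator. It is \emph{$\eta$-calibrated} if, for every simulator, permuting this vector changes its law by at most $\eta$ in total variation.
\end{defn}

Independent draws from the posterior given any summary statistic have this exchangeability property. So do draws from the prior, and calibration alone therefore requires no accuracy. It is exactly the property examined by simulation-based calibration \citep{cgr06,tal18} with test quantities that do not involve the data.

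\begin{prop}[Rank Formulation]\label{prop:sbc}
Suppose the draws are returned in uniformly random order, and let $U_0,\dots,U_m$ be independent uniform variables. Then $(\theta_0,\dots,\theta_m)$ is exchangeable if and only if the rank of $f(\theta_0,U_0)$ among the $f(\theta_l,U_l)$ is uniform for every measurable $f$ such that $f(\theta,U_0)$ has a continuous law for each $\theta$.
\end{prop}

\subsection{Approximate Bayesian Computation}
Rejection ABC with acceptance function $w:\X^2\to[0,1]$ simulates $\theta\sim\pi$ and $X\sim P_\theta$, and keeps $\theta$ with probability $w(x_0,X)$. An accepted draw has law proportional to
\begin{equation}\label{eq:abc}
\pi(d\theta)\int w(x_0,x)\,P_\theta(dx),
\end{equation}
and the total mass of this measure is the acceptance rate. Any choice of summary, discrepancy and tolerance is a choice of $w$.

\subsection{Marginally-augmented Sliced Wasserstein Distance}
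Whenever distances appear, we assume that $\pi$ has a finite first moment. For a probability measure $\omega$ on the unit sphere, let
\[
D(\mu,\nu)=\int W_1(\varphi_\#\mu,\varphi_\#\nu)\,\omega(d\varphi).
\]
The untrimmed $\msw_1$ distance of \citet{lw25} takes $\omega$ to be a mixture of the uniform law on the coordinate vectors, with weight $\lambda\in(0,1)$, and the uniform law on the sphere. Our theorems hold for every $\omega$, including a finite set of slices. Since $W_1$ is the $L^1$ distance between distribution functions, $D(\mu,\nu)$ is a seminorm of $\mu-\nu$.

The \emph{risk} of an algorithm $\A$ at a given simulator is
\[
\risk(\A)=\E\,D\Bigl(\frac1m\sum_{l=1}^m\delta_{\theta_l},\ \pi_{X_0}\Bigr).
\]
We write $e_m$ for the risk of $m$ independent draws from the exact posterior.

\subsection{Article Structure and Related Literature}
\paragraph{Related Works}
Comparing datasets through approximate posteriors was proposed by \citet{for22} before the sliced construction of \citet{lw25}. The calibration of noisy ABC is due to \citet{fp12}; see also \citet{wil13}. Theorem~\ref{thm:char} goes in the opposite direction, from calibration to ABC. Analyses of cost and accuracy such as \citet{bvw15}, \citet{bcg15} and \citet{ngu26} start from an ABC procedure. Our lower bounds make no assumption on the form of the procedure.

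The closest precedents are in distribution-free prediction. \citet{vp14} show that Venn predictors are universal for their notion of validity, and \citet{gpr20} show that distribution-free calibration of binary forecasts requires a form of binning. Those results concern passively sampled data. Here the algorithm chooses where to simulate, and the characterization comes with a bound on the acceptance rate. Our finite tables of seeds adapt the resampling construction of \citet{bar20}, and the square-root threshold has an analogue in \citet{lb21}.

The clustering step in \cpm\ is the greedy rule of \citet{mp03}, applied to the minimum-size clustering problem of \citet{agg06}; see also \citet{epa22}. The function in Theorem~\ref{thm:rd} is a one-shot relative of the conditional information bottleneck \citep{fis20}. \citet{bps26} study the trade-off between the information rate of a summary and its posterior distortion. We relate a conditional rate to the number of simulator calls.

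\paragraph{Organization of the Paper}
Section~\ref{sec:method} describes \cpm, and Section~\ref{sec:theory} states the main results. Section~\ref{sec:ex} evaluates the bounds in two models, and Section~\ref{sec:disc} discusses their scope. Proofs are in the Appendix.

\section{Calibrated Posterior Matching}\label{sec:method}
Let $q_\varphi(\tau\mid x)$ be the $\tau$-quantile of $\varphi_\#\pi_x$, and let $\hat q$ be a measurable estimate of it. We regard $\hat q$ as fixed before the observed data are seen, and we do not count its training simulations. Define
\begin{align*}
\hat D(x,x')&=\iint|\hat q_\varphi(\tau\mid x)-\hat q_\varphi(\tau\mid x')|\,d\tau\,\omega(d\varphi),\\
\zeta&=\E\iint|\hat q_\varphi(\tau\mid X_0)-q_\varphi(\tau\mid X_0)|\,d\tau\,\omega(d\varphi),
\end{align*}
and assume that $\hat D$ is finite. It is the learned posterior distance of \abi, and $\zeta$ is the average error of the network. Given a budget $n\ge m$, \cpm\ proceeds as follows.

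\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Simulate $n$ independent parameter--data pairs from the prior. Pool their datasets with the observed one, and put the $n+1$ datasets in uniformly random order. Use this order to break all ties below.
\item For each dataset $x$, let $\rho(x)$ be its $\hat D$-distance to the $m$-th nearest other dataset.
\item Scan the datasets in increasing order of $\rho$. Make $x$ a center if its distance to every earlier center exceeds $2\rho(x)$. Then assign each dataset to its nearest center.
\item Sample $m$ other members of the observed dataset's cluster without replacement, and return their parameters.
\end{enumerate}

Steps 2 and 3 use neither the parameters nor the knowledge of which dataset was observed. Write $X_1,\dots,X_m$ for the datasets selected in Step 4.

\begin{prop}[Validity of \cpm]\label{prop:cpm}
Every cluster has at least $m+1$ members. For every simulator and every $\hat q$, the vector $(X_0,\dots,X_m)$ is exchangeable, and given this vector the $\theta_l$ are independent with laws $\pi_{X_l}$. In particular, \cpm\ is calibrated. Moreover, $\E\hat D(X_0,X_1)\le4\,\E\rho(X_0)$.
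\end{prop}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Characterization of Calibrated Algorithms}

\begin{thm}[Calibration Implies ABC]\label{thm:char}
Let the prior be atomless. An algorithm with budget $N$ and $m$ draws is calibrated if and only if the following holds for every simulator. There is a bounded symmetric probability density $a$ with respect to $P_X^{\otimes(m+1)}$ such that $(X_0,\theta_0,\dots,\theta_m)$ has the law obtained from
\begin{equation}\label{eq:rep}
(X_0,\dots,X_m)\sim a\cdot P_X^{\otimes(m+1)},\qquad
\theta_l\sim\pi_{X_l}\ \text{ independently},\quad 0\le l\le m,
\end{equation}
and the marginal density $\bar a$ of $(X_0,X_1)$ satisfies
\begin{equation}\label{eq:cap}
\bar a\le\frac{N+m}{m}.
\end{equation}
In particular, each draw has the law \eqref{eq:abc} of rejection ABC with the symmetric acceptance function $w=\frac m{N+m}\bar a$. The acceptance rate is $m/(N+m)$ for almost every observed dataset.
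\end{thm}

The density $a$ may depend on the simulator, as it does for \cpm. The theorem describes the law of the output, and the algorithm need not contain a rejection step. Bound \eqref{eq:cap} refers to the \emph{prior} predictive law, however the queries were chosen.

\begin{rmk}[Local calibration suffices]
Along a segment $(1-s)P+sP'$, the probability of any event involving $\theta_0,\dots,\theta_m$ is a polynomial in $s$. Hence an algorithm is calibrated as soon as exchangeability holds for all $P'$ with $\sup_\theta\mathrm{TV}(P'_\theta,P_\theta)\le\epsilon$, for one $P$ and one $\epsilon>0$. Knowing the simulator to any fixed positive accuracy does not avoid the theorem.
\end{rmk}

\begin{cor}[Calibrated Distributions]\label{cor:prior}
Suppose a procedure with a fixed finite budget returns a random probability measure $Q$ such that, for every simulator, the conditional law of $\theta_0$ given $Q$ is $Q$. Then $Q=\pi$ almost surely.
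\end{cor}

Thus exact calibration on a fixed budget is informative only for finitely many draws.

\subsection{Optimality of Posterior Matching}
Let $T_x$ be the quantile function of $D(\pi_X,\pi_x)$ for $X\sim P_X$, and put
\[
r(\alpha)=\E\int_0^1T_{X_0}(\alpha u)\,du .
\]
This is the mean posterior distance of the accepted datasets when exact posterior matching keeps the closest fraction $\alpha$ of simulations. Let $\Delta=\E\|\theta-\theta'\|$ for two independent prior draws.

\begin{thm}[Instance Optimality]\label{thm:opt}
Let the prior be atomless with a finite first moment. Let $\A$ be a calibrated algorithm with budget $N$ and $m$ draws, and set $\alpha=m/(N+m)$. The following hold for every simulator.
\begin{enumerate}[label=(\alph*)]
\item $\risk(\A)\ge\max\{e_m/3,\ r(\alpha)/2\}$.
\item For an integer $c\ge4$, \cpm\ with $m$ draws and budget $n=c(N+m)+1$ satisfies
\[
\risk(\cpm)\le19\,\risk(\A)+27\,\zeta+6\Delta e^{-cm/16}.
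\]
If $\hat q=q$, then also $\risk(\cpm)\le e_m+8\,r(\alpha)+6\Delta e^{-cm/16}$.
\end{enumerate}
\end{thm}

The constants depend on neither the parameter dimension nor the data space. No smoothness, identifiability or independence of observations is assumed, and $\A$ may have been designed for the simulator at hand. The network enters only through its average error under the prior predictive law. No accuracy is assumed on the rare event of acceptance.

\begin{rmk}[Sequential proposals]
\cpm\ simulates only from the prior, so under exact calibration adaptive proposals gain no more than the constants and remainders in (b). The exact inner rejection loop of \abi, which has no fixed budget, shows the same effect. It draws $\theta$ from $\pi(\cdot\mid X\in A)$ and simulates until $X\in A$. If $P_\theta(A)>0$ almost everywhere, its expected cost is
\[
\int\frac{P_\theta(A)}{P_X(A)}\,\frac{\pi(d\theta)}{P_\theta(A)}=\frac1{P_X(A)},
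\]
which is the cost of plain rejection.
\end{rmk}

\subsection{Approximate Calibration}
Adaptive proposals can help once a calibration error is allowed. The gain is described by a randomized surrogate $S$ of the data, whose posterior must match that of the data.

\begin{defn}[Conditional Matching Cost]
For a simulator $P$, let $\kappa(\epsilon,\eta)$ be the infimum of the numbers $\kappa\ge1$ for which there are Markov kernels $K$ from $\X$ to $\X$ and $G$ from $\Omega$ to $\X$ satisfying
\begin{equation}\label{eq:kappa}
\E\,D(\pi_S,\pi_{X_0})\le\epsilon\ \text{ for }S\sim K_{X_0},\qquad
\E\bigl[(K_{X_0}-\kappa G_{\theta_0})_+(\X)\bigr]\le\eta .
\end{equation}
Here $(\cdot)_+$ is the positive part of a signed measure.
\end{defn}

The quantity $\log\kappa$ is a one-shot version of $I(X_0;S\mid\theta_0)=I(X_0;S)-I(\theta_0;S)$. It counts only the information in $S$ that the parameter does not explain.

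\begin{thm}[Cost without Repeated Queries]\label{thm:rd}
Let $P$ be dominated, let $\Omega$ have diameter at most $1$, and let $0<\eta<1/5$. Risks are evaluated at $P$.
\begin{enumerate}[label=(\alph*)]
\item If $\A$ is $\eta$-calibrated with budget $N$ and $m$ draws, and never queries a value twice, then
\[
N+m\ \ge\ \eta\,m\,\kappa\bigl(2\risk(\A)+2e_m+\eta,\ 2\eta\bigr).
\]
\item For every $\kappa>\kappa(\epsilon,\eta)$ there is a $5\eta$-calibrated algorithm with $m$ draws that almost surely never queries a value twice and satisfies
\[
N\le\eta^{-2}\{m\kappa+\log(1/\eta)\}+2,\qquad \risk\le e_m+2\epsilon+5\eta .
\]
\end{enumerate}
\end{thm}

The algorithm in (b) is noisy ABC with an adapted proposal and a preliminary check. It is tuned to $P$, but its calibration guarantee holds for all simulators.

Part (a) covers methods that simulate once at each draw from a continuous proposal. \abi\ simulates up to $R$ times at each value, and the next result allows this. Define
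\[
b_t(\theta,x)=P_\theta\{y:D(\pi_y,\pi_x)\le t\}.
\]
Then $1/b_t(\theta_0,X_0)$ is the cost of one acceptance for posterior matching with tolerance $t$ when every proposal equals the true parameter.

\begin{thm}[Cost with Repeated Queries]\label{thm:rep}
Let $P$ be dominated and $0<\eta<1/5$. Let $\A$ be $\eta$-calibrated with budget $N\ge1$ and $m$ draws, and suppose that it queries no value more than $R$ times. Put $t=\{\risk(\A)+e_m\}/\eta$. With probability at least $1-5\eta$,
\[
NR\ \ge\ \frac{\eta^2}{3\,b_{4t}(\theta_0,X_0)} .
\]
One may always take $R=N$, which gives $N\ge\eta\,\{3b_{4t}(\theta_0,X_0)\}^{-1/2}$.
\end{thm}

\section{Examples}\label{sec:ex}
\subsection{Gaussian Location Model}
Let $\theta\sim\mathcal N(0,\tau^2I_d)$, $X\mid\theta\sim\mathcal N(\theta,I_d)$ and $D=\msw_1$. Then $\pi_x=\mathcal N(vx,vI_d)$ with $v=\tau^2/(1+\tau^2)$, and
\[
D(\pi_x,\pi_y)\ge(1-\lambda)v\|x-y\|/\sqrt{2d}.
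\]
A Gaussian law with covariance $s^2I_d$ gives a Euclidean ball of radius $h$ mass at most $\{h\sqrt e/(s\sqrt d)\}^d$. It therefore gives $\{y:D(\pi_y,\pi_x)\le t\}$ mass at most $[3t/\{(1-\lambda)vs\}]^d$.

Taking $s^2=1+\tau^2$ yields $r(\alpha)\ge(1-\lambda)\tau\sqrt v\,(\alpha/2)^{1/d}/6$. By Theorem~\ref{thm:opt}(a), a calibrated algorithm with risk at most $\epsilon\sqrt v$ needs
\[
N+m\ge\frac m2\Bigl\{\frac{(1-\lambda)\tau}{12\epsilon}\Bigr\}^d .
\]
Taking $s=1$ in Theorem~\ref{thm:rep}, an $\eta$-calibrated algorithm with $\risk+e_m\le\epsilon\sqrt v$ needs
\[
NR\ge\frac{\eta^2}3\Bigl\{\frac{(1-\lambda)\eta\sqrt v}{12\epsilon}\Bigr\}^d .
\]
The second bound stays bounded as the prior becomes diffuse. For small $\epsilon$, both grow exponentially in $d$.

\subsection{A Finite Model Attaining the Square Root}
Let $\pi$ be uniform on $[0,1]$, $\X=\{1,\dots,k\}$ and $P_\theta(x)=\{1+c_x(2\theta-1)\}/k$, with $c_1,\dots,c_k$ equally spaced from $-1$ to $1$. Distinct posteriors are at distance $|c_x-c_y|/6\ge1/(3k)$. Fix $\eta<1/5$ and take $m=k^4$, so that $e_m\le k^{-2}/2$. For large $k$, Theorem~\ref{thm:rep} shows that risk $2k^{-2}$ requires $NR\ge\eta^2k/6$.

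Budget $O_\eta(\sqrt k\log k)$ suffices. Draw $\lceil4\eta^{-1}\log(2/\eta)\rceil$ parameters from the prior. At each, test whether the actual simulator $P'$ satisfies $P'_\theta=P_\theta$ against $\mathrm{TV}(P'_\theta,P_\theta)>\eta/4$. Such a test needs $O(\eta^{-2}\sqrt k)$ samples for error probability $1/3$ \citep{vv17}, and repetition makes the total error probability at most $\min(k^{-2},\eta/2)$. If all tests pass, return independent draws from the posterior computed under $P$. Otherwise return prior draws.

If $\int\mathrm{TV}(P'_\theta,P_\theta)\,d\pi\le\eta/2$, the resulting law is within $\eta/2$ of an exchangeable one. Otherwise a prior fraction at least $\eta/4$ of the parameters satisfy the alternative, so all tests pass with probability at most $\eta$. The algorithm is thus $\eta$-calibrated, and its risk at $P$ is at most $e_m+k^{-2}$. The exponent $1/2$ in Theorem~\ref{thm:rep} cannot be improved.

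\section{Discussion}\label{sec:disc}
Under an atomless prior and a fixed budget, exact calibration for every simulator forces the output law of ABC. Accuracy then forces the accepted datasets to have posteriors close to the observed one. This gives a finite-sample justification for the summary and discrepancy chosen by \citet{lw25}, provided acceptance is made symmetric.

Our lower bounds do not apply to methods whose validity rests on a restricted class of simulators. Nor do they apply when only some test quantities must be calibrated. For example, adding simulated regression residuals to a fitted posterior mean gives uniform ranks for every linear projection, with no rejection.

We have not treated exact calibration with unbounded stopping times, or the trimmed and higher-order \msw\ risks. With repeated queries, we have a general lower bound and an example attaining its exponent, but no matching upper bound for every model. Theorem~\ref{thm:rd}(b) also leaves open the cost of learning the kernels $K$ and $G$.

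\appendix
\section{Proofs and Technical Results}
We use two standard facts. First, there is a Borel isomorphism from $\Omega$ to $[0,1]$ that carries the atomless measure $\pi$ to Lebesgue measure \citep[Theorem 17.41]{kec95}. Pulling back dyadic intervals gives, for each power of two $k$, a partition into \emph{cells} $A_1,\dots,A_k$ of prior mass $1/k$. These partitions are nested, separate points, and generate the Borel sets. Second, every simulator has a measurable representation $g$ such that $g(\theta,U)\sim P_\theta$ for uniform $U$ \citep[Lemma 3.22]{kal02}.

Put $M=N+m$. The $M$ \emph{visited points} of a run are its $N$ queries followed by its $m$ outputs.

\subsection{Proof of Proposition~\ref{prop:sbc}}
Exchangeability clearly gives uniform ranks. For the converse, define $T(h_0,\dots,h_m)=\E\prod_lh_l(\theta_l)$ for bounded measurable functions. This multilinear form is symmetric in its last $m$ arguments.

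Choose smooth functions $u_1,u_2$ with compact support in $(0,1)$, $u_1(\frac12)=u_2'(\frac12)=1$ and $u_1'(\frac12)=u_2(\frac12)=0$. For $h_1,h_2$ of small supremum norm,
\[
F_t(\theta)=t+u_1(t)h_1(\theta)+u_2(t)h_2(\theta)
\]
is a distribution function in $t\in[0,1]$ with derivative $F'_t\ge1/2$. Let $f(\theta,\cdot)$ be its inverse. The probability that $f(\theta_0,U_0)$ is the largest value is
\[
\int_0^1T(F_t',F_t,\dots,F_t)\,dt=\frac1{m+1}.
\]
The same identity holds for $F_t+su(t)h$ when $u$ is smooth with compact support in $(0,1)$, $h$ is bounded, and $|s|$ is small. Differentiating at $s=0$ and integrating by parts gives
\[
\int_0^1u(t)\bigl\{T(F_t',h,F_t,\dots,F_t)-T(h,F_t',F_t,\dots,F_t)\bigr\}\,dt=0 .
\]
The braces therefore vanish at $t=1/2$, where $F_t=1/2+h_1$ and $F_t'=1+h_2$. This polynomial identity extends from small to all bounded $h_1,h_2$. By polarization, $T$ is symmetric in its first two arguments, and hence in all of them. \qed

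\subsection{Proof of Proposition~\ref{prop:cpm}}
The scan is in increasing order of $\rho$, so distinct centers $z,z'$ satisfy $\hat D(z,z')>2\max\{\rho(z),\rho(z')\}$. A dataset within $\rho(z)$ of $z$ is then strictly closer to $z$ than to $z'$. There are at least $m+1$ such datasets, which gives the size bound. By construction, each dataset $x$ is within $2\rho(x)$ of its center.

The shuffled list of $n+1$ parameter--data pairs is i.i.d., and the position $I_0$ of the observed pair is uniform and independent of the list. Let $I_1,\dots,I_m$ be the selected positions. Given the list, any ordered tuple of $m+1$ distinct positions in a cluster of size $s$ equals $(I_0,\dots,I_m)$ with probability
\[
\frac1{(n+1)(s-1)\cdots(s-m)} .
\]
This probability is symmetric in the tuple and depends only on the datasets. Exchangeability and the conditional law of the parameters follow. Finally, $\hat D(X_0,X_1)\le2\rho(X_0)+2\rho(X_1)$, and the two terms have the same mean by this symmetry. \qed

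\subsection{Proof of Theorem~\ref{thm:char}}
Representation \eqref{eq:rep} implies exchangeability. For the converse, we plant chosen datasets in small cells and apply calibration to the modified simulators.

Given values $y_1,\dots,y_r\in\X\cup\{*\}$ and a tuple $i=(i_1,\dots,i_r)$ of distinct cell indices, let $P^i$ be the following simulator. It returns $y_l$ on $A_{i_l}$ whenever $y_l\ne*$, and it agrees with $P$ elsewhere.

\begin{lemma}[Counting]\label{lem:count}
For any simulator $P$, input dataset $x$, and values $y_1,\dots,y_r$,
\[
\sum_i\Pr\bigl(\text{the run on $x$ with $P^i$ visits each of }A_{i_1},\dots,A_{i_r}\bigr)\le M^r .
\]
\end{lemma}

\begin{proof}
Fix the seed of the algorithm and the $N$ uniform variables used by the simulator. For each tuple $i$ whose run visits all its cells, record the times $(t_1,\dots,t_r)\in\{1,\dots,M\}^r$ of the first visits. It suffices to show that these times determine $i$.

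Suppose $i$ and $j$ give the same times, and their runs agree before time $t$. Then their $t$-th points agree. For every $l$ with $t_l\le t$ we have $i_l=j_l$, because both index the cell of the $t_l$-th point. The $t$-th point lies in neither $A_{i_l}$ nor $A_{j_l}$ when $t_l>t$. If this point is a query, it therefore receives the same answer in both runs. By induction the runs coincide, and $i=j$.
\end{proof}

Fix $P$ and a calibrated algorithm. Below, $O(1/k)$ denotes a quantity bounded in absolute value by $C/k$, where $C$ depends only on $N$ and $m$.

A \emph{label} is a pair $\ell=(B,y)$, where $B$ is a union of cells and $y\in\X\cup\{*\}$. Given labels $\ell_l=(B_l,y_l)$, sums run over tuples of distinct indices with $A_{i_l}\subseteq B_l$. Define
\begin{align*}
H(\ell_0,\dots,\ell_m)&=\sum_{i=(i_0,\dots,i_m)}\Pr\nolimits_{P^i}\bigl(\theta_l\in A_{i_l},\ 0\le l\le m\bigr),\\
F(x;\ell_1,\dots,\ell_m)&=\sum_{i=(i_1,\dots,i_m)}\Pr\nolimits_{P^i,x}\bigl(\theta_l\in A_{i_l},\ 1\le l\le m\bigr).
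\end{align*}
In $H$, the simulator $P^i$ also generates the observed data. In $F$, the algorithm is run on the fixed input $x$. Calibration for each $P^i$ shows that \emph{$H$ is symmetric in its $m+1$ labels}. Write $\ell'=(\ell_1,\dots,\ell_m)$.

\paragraph{Step 1: Uniform bounds.}
We have
\begin{equation}\label{eq:a1}
F(x;\ell')\le M^m,\qquad H(\ell_0,\ell')\le\pi(B_0)M^m .
\end{equation}
The first bound is Lemma~\ref{lem:count}. For the second, fix $i_0$ and condition on $(\theta_0,X_0)$ with $\theta_0\in A_{i_0}$. The law of this pair does not depend on the other indices. Apply the lemma to the simulator in which $y_0$ has already been planted, and sum over $i_0$.

\paragraph{Step 2: Planting the observed data has little effect.}
For every $x\in\X$,
\begin{equation}\label{eq:a2}
H\bigl((\Omega,x),\ell'\bigr)=F(x;\ell')+O(1/k).
\end{equation}
Indeed, the left side equals $k^{-1}\sum_i\Pr_{P^i,x}(\theta_l\in A_{i_l},\,1\le l\le m)$. Removing the value planted in $A_{i_0}$ turns this expression into $(1-m/k)F(x;\ell')$. With common seeds, the runs before and after removal coincide unless both query $A_{i_0}$. If just one of them produces the required outputs, that run visits all $m+1$ cells. Applying Lemma~\ref{lem:count} with $y_0=x$ and with $y_0=*$ bounds the total change by $2M^{m+1}/k$. Together with \eqref{eq:a1}, this proves \eqref{eq:a2}.

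\paragraph{Step 3: No single cell matters.}
Suppose that $B_l$ is a single cell for some $l\ge1$. Apply \eqref{eq:a2}, move $\ell_l$ to the first position by symmetry, and use \eqref{eq:a1}. This gives
\begin{equation}\label{eq:a3}
F(x;\ell')=O(1/k).
\end{equation}
Consequently, for arbitrary labels, the terms of $F(x;\ell')$ that use any one given cell have total $O(1/k)$, uniformly in $x$ and in the cell.

\paragraph{Step 4: Replacing a parameter by a dataset.}
For $\ell_0=(B,*)$, nothing is planted in $A_{i_0}$. Conditioning on $(\theta_0,X_0)$ shows that $H((B,*),\ell')$ is the expectation of $1_B(\theta_0)F(X_0;\ell')$, with the terms that use the cell of $\theta_0$ omitted. Steps 2 and 3 give
\begin{equation}\label{eq:a4}
H\bigl((B,*),\ell'\bigr)=\int\pi_x(B)\,H\bigl((\Omega,x),\ell'\bigr)\,P_X(dx)+O(1/k).
\end{equation}
By symmetry, the same replacement is valid in every position.

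\paragraph{Step 5: The representation.}
Define
\[
a_k(x_0,\dots,x_m)=H\bigl((\Omega,x_0),\dots,(\Omega,x_m)\bigr).
\]
This function is measurable, symmetric, and takes values in $[0,M^m]$. Using \eqref{eq:a2} once and \eqref{eq:a4} in positions $1,\dots,m$ gives
\begin{equation}\label{eq:a5}
F\bigl(x_0;(B_1,*),\dots,(B_m,*)\bigr)
=\int a_k(x_0,\dots,x_m)\prod_{l=1}^m\pi_{x_l}(B_l)\,P_X(dx_l)+O(1/k).
\end{equation}
The left side is the probability, under the original simulator with input $x_0$, that the outputs lie in $B_1,\dots,B_m$ and occupy distinct cells.

The algorithm that returns only $\theta_1$ is also calibrated. By \eqref{eq:a3} for that algorithm, $\theta_1$ falls in any given cell with probability $O(1/k)$, whatever the input. Since $\theta_0$ and $\theta_1$ are independent given $X_0$, they share a cell with probability $O(1/k)$. By exchangeability, the same holds for every pair of outputs.

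Let $a$ be a weak-$*$ subsequential limit of $a_k$ in $L^\infty(P_X^{\otimes(m+1)})$. It has a symmetric version with values in $[0,M^m]$. Fix a bounded measurable $h$ and unions of cells $B_l$. Integrating \eqref{eq:a5} against $h\,dP_X$ and taking the limit yields
\[
\E\Bigl[h(X_0)\prod_{l=1}^m1_{B_l}(\theta_l)\Bigr]
=\int a(x_0,\dots,x_m)\,h(x_0)\prod_{l=1}^m\pi_{x_l}(B_l)\ dP_X^{\otimes(m+1)} .
\]
Thus $a$ is a probability density, and this identity determines the law of $(X_0,\theta_1,\dots,\theta_m)$. Given these variables, $\theta_0$ has law $\pi_{X_0}$. This proves \eqref{eq:rep}.

\paragraph{Step 6: The acceptance rate.}
Let $\bar a_k(x_0,x_1)$ be the integral of $a_k$ over its other arguments. For $1\le l\le m$, let $\ell^{(l)}$ have the label $(\Omega,x_1)$ in position $l$ and $(\Omega,*)$ elsewhere. By \eqref{eq:a4}, symmetry and \eqref{eq:a2},
\[
m\,\bar a_k(x_0,x_1)=\sum_{l=1}^mF(x_0;\ell^{(l)})+O(1/k).
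\]
Let $P^j$ plant $x_1$ in $A_j$. The sum on the right equals
\[
\sum_{j=1}^k\Pr\nolimits_{P^j,x_0}\bigl(\text{the outputs occupy distinct cells, one of which is }A_j\bigr),
\]
which is at most $M$ by Lemma~\ref{lem:count}. Passing to the limit proves \eqref{eq:cap}. Finally, $X_0\sim P_X$ implies $\int\bar a(x_0,x)P_X(dx)=1$ for almost every $x_0$, which gives the stated acceptance rate. \qed

\subsection{Proof of Corollary~\ref{cor:prior}}
For any $m$, returning $m$ independent draws from $Q$ is a calibrated algorithm with the same budget $N$. By \eqref{eq:rep} and \eqref{eq:cap},
\[
\E\,Q(B)^2=\Pr(\theta_0\in B,\ \theta_1\in B)\le(1+N/m)\,\pi(B)^2 .
\]
Since $\E\,Q(B)=\pi(B)$, letting $m\to\infty$ shows that $Q(B)=\pi(B)$ almost surely. Apply this to the countably many cells. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{lemma}\label{lem:risk}
Suppose that, given $X_0$ and random measures $\mu_1,\dots,\mu_m$, the draws $\theta_l\sim\mu_l$ are independent. Then their risk satisfies
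\begin{equation}\label{eq:mc}
|\risk-e_m|\le\frac1m\sum_{l=1}^m\E\,D(\mu_l,\pi_{X_0}).
\end{equation}
If moreover $\mu_l=\pi_{X_l}$ with $(X_0,\dots,X_m)$ exchangeable, then $\E\,D(\pi_{X_0},\pi_{X_1})\le2\risk$.
\end{lemma}

\begin{proof}
Fix a direction $\varphi$. Generate $\varphi^\top\theta_l$ and a draw from $\varphi_\#\pi_{X_0}$ by applying the two quantile functions to a common uniform variable, independently over $l$. The expected $W_1$ distance between the resulting empirical measures is at most $m^{-1}\sum_l\E\,W_1(\varphi_\#\mu_l,\varphi_\#\pi_{X_0})$. The triangle inequality and integration over $\varphi$ give \eqref{eq:mc}.

For the second claim, let $\bar\mu=(m+1)^{-1}\sum_{l=0}^m\pi_{X_l}$. Since $D$ comes from a seminorm, Jensen's inequality gives
\[
\risk\ge\E\,D\Bigl(\frac1m\sum_{l=1}^m\pi_{X_l},\pi_{X_0}\Bigr)\ge\E\,D(\bar\mu,\pi_{X_0})=\E\,D(\bar\mu,\pi_{X_1}).
\]
The triangle inequality completes the proof.
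\end{proof}

\paragraph{Lower bound.}
Represent $\A$ by Theorem~\ref{thm:char}, and let $\delta=\E\,D(\pi_{X_0},\pi_{X_1})$. Lemma~\ref{lem:risk} gives
\begin{equation}\label{eq:lower}
\delta\le2\risk(\A),\qquad e_m\le3\risk(\A).
\end{equation}
Given $X_0$, the law of $X_1$ is at most $P_X/\alpha$. The conditional $u$-quantile of $D(\pi_{X_1},\pi_{X_0})$ is therefore at least $T_{X_0}(\alpha u)$. Hence $\delta\ge r(\alpha)$, which proves (a).

\paragraph{Upper bound.}
Define $\hat T_x$ and $\hat r$ using $\hat D$ in place of the posterior distance. In the representation of $\A$, both $X_0$ and $X_1$ have law $P_X$. The preceding argument and the triangle inequality give
\begin{equation}\label{eq:rhat}
\hat r(\alpha)\le\E\hat D(X_0,X_1)\le\delta+2\zeta .
\end{equation}

Now run \cpm\ and put $h=\hat T_{X_0}(\alpha/2)$. Monotonicity of quantiles gives $\E h\le2\hat r(\alpha)$. Let $D_1,\dots,D_n$ be the learned distances from $X_0$ to the simulated datasets. Given $X_0$, they are independent, and each is at most $h$ with probability at least $\alpha/2$. Also $\E D_j\le\Delta+2\zeta$ and
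\[
\rho(X_0)\le\frac1{n-m+1}\sum_{j=1}^nD_j .
\]
If $\rho(X_0)>h$, then for each $j$ fewer than $m$ of the other $n-1$ distances are at most $h$. Given $X_0$, this event is independent of $D_j$. Since $(n-1)\alpha/2=cm/2\ge2m$, Chernoff's inequality bounds its probability by $e^{-cm/16}$. As $n/(n-m+1)\le4/3$,
\[
\E\rho(X_0)\le2\hat r(\alpha)+\tfrac43(\Delta+2\zeta)e^{-cm/16}.
\]
Proposition~\ref{prop:cpm} and \eqref{eq:mc} now give
\[
\risk(\cpm)\le e_m+2\zeta+4\,\E\rho(X_0)
\le e_m+2\zeta+8\hat r(\alpha)+\tfrac{16}3(\Delta+2\zeta)e^{-cm/16}.
\]
For $\hat q=q$, this is the second assertion of (b). In general, substitute \eqref{eq:lower} and \eqref{eq:rhat}, and use $18+\frac{32}3e^{-1/4}<27$. \qed

\subsection{Proofs of Theorems~\ref{thm:rd} and \ref{thm:rep}}
For a dominated simulator, $\pi_{X_0}\ll\pi$ almost surely. The visited points are independent of $\theta_0$ given $X_0$, so $\theta_0$ almost surely differs from all of them.

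Let $\bar\mu=(m+1)^{-1}\sum_{l=0}^m\delta_{\theta_l}$. Conditioning on one draw in the definition of $e_m$ and applying Jensen's inequality gives $\E\,D(\delta_{\theta_0},\pi_{X_0})\le m\,e_m$. Therefore
\begin{equation}\label{eq:bar}
\E\,D(\bar\mu,\pi_{X_0})\le\risk(\A)+e_m .
\end{equation}

Suppose that no value is queried more than $R$ times, and let $L\ge R$ be an integer. Attach an unordered list of $L$ datasets to each distinct value among $\theta_0,\dots,\theta_m$. The list of $\theta_0$ starts with $X_0$. The list of an output starts with all query answers obtained at that value. Complete each list by fresh simulations at its value, and write $Y_l$ for the list of $\theta_l$.

\begin{lemma}[Transfer of Calibration to the Data]\label{lem:list}
If $P$ is dominated and the algorithm is $\eta$-calibrated, then permuting $((\theta_l,Y_l))_{l=0}^m$ changes its law by at most $\eta+N(R-1)/L$ in total variation.
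\end{lemma}

\begin{proof}
Let $(U_{ij})$ be a $k\times L$ table of independent uniform variables. For $\theta\in A_i$, let $Y'(\theta)$ be the list $\{g(\theta,U_{ij}):j\le L\}$, and let $P'_\theta$ return a uniformly chosen entry. For a fixed table, $P'$ is a simulator and $Y'$ is a deterministic function. Permuting $((\theta_l,Y'(\theta_l)))_l$ thus changes its law under $P'$ by at most $\eta$. The same holds after averaging over the table.

There are $N+1$ simulator calls, including the one that generates $X_0$. Each reads a uniformly chosen entry in the row of its cell. Until some entry is read twice, the entries read are independent uniform variables. We can therefore couple this experiment with the experiment under $P$ until that time.

Under $P$, with probability tending to one as $k\to\infty$, distinct values among $\theta_0$ and the visited points lie in distinct cells. On this event at most $N(R-1)/2$ pairs of calls share a row, and each pair chooses the same column with probability $1/L$. If no pair does, the unread entries supply the fresh draws that complete the lists. The two laws of parameters and lists are therefore within $N(R-1)/(2L)+o(1)$ in total variation. Apply the triangle inequality and let $k\to\infty$.
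\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rd}(a)}
We may return the draws in random order, since this preserves both the risk and $\eta$-calibration. Apply Lemma~\ref{lem:list} with $R=L=1$, and write $Y_l=\{X_l\}$. Let $K_x$ be the law of $X_1$ given $X_0=x$. The dataset $X_1$ is independent of $\theta_0$ given $X_0$, so it can serve as $S$. Since $D\le1$ and $\bar\mu$ is symmetric in the parameters, \eqref{eq:bar} and the lemma give
\[
\E\,D(\pi_{X_1},\pi_{X_0})\le2\risk(\A)+2e_m+\eta .
\]

Count the draws that complete the lists as queries, and add dummy queries to reach $M$. Choose one of these $M$ queries uniformly. Its location, its answer, and $X_0$ have a joint law of the form
\[
\Gamma(d\theta,dx,ds)=\nu(d\theta)\,P_\theta(dx)\,G_\theta(ds),
\]
because each answer is a fresh simulation. Distinct output values correspond to distinct queries. Swapping indices $0$ and $1$, and then averaging over the $m$ output positions, gives for every measurable $C$
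\begin{align*}
\Pr\{(\theta_0,X_0,X_1)\in C\}
&\le\eta+\Pr\{(\theta_1,X_1,X_0)\in C,\ \theta_1\ne\theta_l\text{ for all }l\ne1\}\\
&\le\eta+\frac Mm\,\Gamma(C).
\end{align*}
By the Lebesgue decomposition and Markov's inequality, $\nu\le\pi/\eta$ on a set of prior mass at least $1-\eta$. With $\kappa=M/(m\eta)$, it follows that
\[
\int_C\pi(d\theta)P_\theta(dx)\bigl\{K_x(ds)-\kappa G_\theta(ds)\bigr\}\le2\eta .
\]
The supremum of the left side over $C$ is the second expectation in \eqref{eq:kappa}. Hence $\kappa(2\risk(\A)+2e_m+\eta,\,2\eta)\le M/(m\eta)$. \qed

\subsubsection{Proof of Theorem~\ref{thm:rd}(b)}
Take $K$ and $G$ satisfying \eqref{eq:kappa}, and let $P_S$ be the law of $S$. By domination, the law of $S$ given $\theta_0$ is almost surely absolutely continuous with respect to $P_S$. We may therefore replace the singular part of $G_\theta$ by a multiple of $P_S$ without increasing the second expectation in \eqref{eq:kappa}. The measure $\nu(d\theta,ds)=\pi(d\theta)G_\theta(ds)$ then has conditionals $\nu(\cdot\mid s)\ll\pi$, which are atomless.

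Define a measurable $w\in[0,1]$ and a deficit $z$ by
\[
K_x\wedge\kappa G_\theta=\kappa\,w(\theta,x,\cdot)\,G_\theta,\qquad
z(\theta,x)=(K_x-\kappa G_\theta)_+(\X).
\]
The algorithm has two stages.
\begin{enumerate}
\item Average $z$ over $\lceil\eta^{-2}\log(1/\eta)\rceil$ prior simulations. If the average exceeds $2\eta$, return $m$ fresh prior draws.
\item Otherwise draw $S\sim K_{X_0}$. Make $\lceil m\kappa/\eta^2\rceil$ proposals $\theta\sim\nu(\cdot\mid S)$. Simulate $X$ at each, and accept with probability $w(\theta,X,S)$. Return the first $m$ accepted parameters, or prior draws if there are fewer than $m$.
\end{enumerate}
The budget is as stated, and almost surely no query is repeated.

\paragraph{Calibration.}
Let $P'$ be any simulator, and let $\bar z$ be the mean of $z$ under $\pi$ and $P'$. Stage 1 is independent of the observed pair, and prior draws are exchangeable with $\theta_0$. If $\bar z>3\eta$, Hoeffding's inequality shows that Stage 2 is reached with probability at most $\eta$.

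Suppose that $\bar z\le3\eta$, and condition on reaching Stage 2. The measure
\[
\Lambda(d\theta,ds)=\kappa\,\nu(d\theta,ds)\int w(\theta,x,s)\,P'_\theta(dx)
\]
is bounded above by the law of $(\theta_0,S)$ and has mass $1-\bar z$. Given $S=s$, the accepted parameters are independent with law $\Lambda(\cdot\mid s)$, and are independent of the number of acceptances. The acceptance rate $\beta(s)$ satisfies $\Lambda(ds)=\kappa\beta(s)\nu(ds)$, so $\Lambda\{\beta<\eta/\kappa\}\le\eta$.

Let $u(s)$ be the probability of at least $m$ acceptances. Markov's inequality for the waiting time gives $u(s)\ge1-\eta$ when $\beta(s)\ge\eta/\kappa$. The law of $(\theta_0,\dots,\theta_m)$ is bounded below by the exchangeable measure
\[
\int\Lambda(\cdot\mid s)^{\otimes(m+1)}\,u(s)\,\Lambda(ds),
\]
whose mass is at least $1-\bar z-2\eta\ge1-5\eta$. This proves $5\eta$-calibration.

\paragraph{Risk.}
Under $P$ we have $\bar z\le\eta$. Stage 1 fails with probability at most $\eta$, and Stage 2 with probability at most $3\eta$. Since $D\le1$, \eqref{eq:mc} gives
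\[
\risk\le4\eta+e_m+\E\,D\bigl(\Lambda(\cdot\mid S),\pi_{X_0}\bigr).
\]
Let $\mu_S$ be the law of $\theta_0$ given $S$. The missing mass of $\Lambda$ is at most $\eta$, so $\E\,\mathrm{TV}(\Lambda(\cdot\mid S),\mu_S)\le\eta$. The diameter bound gives $D\le\mathrm{TV}$. Since $\mu_S=\E[\pi_{X_0}\mid S]$, Jensen's inequality gives $\E\,D(\mu_S,\pi_S)\le\epsilon$. Together with $\E\,D(\pi_S,\pi_{X_0})\le\epsilon$, these bounds yield $\risk\le e_m+2\epsilon+5\eta$. \qed

\subsubsection{Proof of Theorem~\ref{thm:rep}}
Take $L=\lceil NR/\eta\rceil$ and $p=\eta^2/(3NR)$. Let $E_l$ be the event that both of the following hold:
\[
D(\pi_y,\bar\mu)\le t\ \text{ for some }y\in Y_l,\qquad
P_{\theta_l}\{y:D(\pi_y,\bar\mu)\le3t\}\le p .
\]
Swapping indices $0$ and $1$ turns $E_0$ into $E_1$. Lemma~\ref{lem:list} therefore gives $\Pr(E_0)\le\Pr(E_1)+2\eta$. By \eqref{eq:bar} and Markov's inequality, the event $V=\{D(\bar\mu,\pi_{X_0})\le t\}$ has probability at least $1-\eta$.

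Since $X_0\in Y_0$, the triangle inequality gives
\[
V\cap\{b_{4t}(\theta_0,X_0)\le p\}\subseteq E_0 .
\]
On $V\cap E_1$, we have $b_{2t}(\theta_1,X_0)\le p$, yet some $y\in Y_1$ satisfies $D(\pi_y,\pi_{X_0})\le2t$. This $y$ is one of the $N$ query answers or one of at most $L$ draws completing $Y_1$. Each of these is a fresh simulation given $X_0$ and its location. For each, the probability that its location $\theta$ has $b_{2t}(\theta,X_0)\le p$ and that it falls in this ball is at most $p$. Thus
\[
\Pr(V\cap E_1)\le(N+L)p\le\eta .
\]
Combining the bounds,
\[
\Pr\{b_{4t}(\theta_0,X_0)\le p\}\le\eta+\Pr(E_0)\le3\eta+\Pr(E_1)\le5\eta ,
\]
which proves the theorem. \qed

\end{document}
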